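# SHARP HIGH-PROBABILITY BOUNDS FOR THE LAST ITERATE OF CLIPPED SGD UNDER $(L_0,L_1)$-SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze the last iterate of Clipped-SGD on convex objectives when the gradient noise has a bounded $\alpha$-th moment, $\alpha\in(1,2]$, and the number of iterations is unknown. We give a high-probability bound that holds at all iterations simultaneously for $(L_0,L_1)$-smooth objectives, with no factor exponential in $L_1$. We then determine the attainable rates exactly, which is new already for $L$-smooth objectives. Let $\nu=\frac{2(\alpha-1)}{3\alpha-1}$, and let $h(K)=o(K^\nu)$ be nondecreasing. Some predetermined schedule attains the rate $h(K)K^{-\nu}$ if and only if $\sum_K K^{-1}h(K)^{-(3\alpha-1)/2}<\infty$. Under finite variance, for example, $K^{-2/5}(\ln K)^{c}$ is attainable exactly when $c>2/5$.

## 1 INTRODUCTION

Gradient clipping protects stochastic gradient descent against heavy-tailed noise, and against curvature that grows with the gradient norm (Zhang et al., 2020). Training usually returns the last iterate, often at a time that was not fixed in advance.

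For convex $L$-smooth objectives, Chezhegov et al. (2026) proved the first horizon-free high-probability bound for this iterate, of order $K^{-2(\alpha-1)/(3\alpha)}\ln^2(K/\delta)$. They asked for an extension to $(L_0,L_1)$-smooth objectives that remains horizon-free. Peng et al. (2026) improved the $L$-smooth rate to $K^{-\nu}\ln^4(K/\delta)$ and showed that the exponent $\nu$ is optimal for bounds valid at all times. To our knowledge, both the extension and the exact rate have remained open.

**Contributions.**

- **A horizon-free bound under $(L_0,L_1)$-smoothness.** We answer the question of Chezhegov et al. (Theorem 1 and Corollary 1). At $L_1=0$, our bound improves on both rates above.
- **The exact rate.** A series test decides which rates predetermined schedules can attain (Theorem 2). The critical factor is $(\ln K)^{2/(3\alpha-1)}$.
- **A subquadratic burn-in.** Let $R_0$ bound the initial distance to a minimizer. At fixed confidence, our bound applies after $\mathcal O((1+L_1R_0)^{6/5})$ iterations. Earlier guarantees for Clipped-SGD need order $(L_1R_0)^2$ in the worst case, even for averaged outputs.
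- **A known horizon.** When $K$ is given, the last iterate matches the best known best-iterate rate under $(L_0,L_1)$-smoothness (Theorem 3).

## 2 NOTATION AND PROBLEM SETUP

**Notation.** Norms are Euclidean, $z_+=\max\{z,0\}$, and $\mathrm{clip}(g,\lambda)=\lambda g/\max\{\lambda,\|g\|\}$. The symbol $\lesssim$ hides absolute constants. We write
$$q=\frac{\alpha}{\alpha-1},\qquad \nu=\frac{2(\alpha-1)}{3\alpha-1}=\frac1{q+1/2}.$$

**Problem.** We minimize $f:\mathbb R^d\to\mathbb R$ under the following conditions.

**Assumption 1** (Convexity). *$f$ is differentiable and convex.*

**Assumption 2** (Minimizer). *$f$ attains its minimum $f^*$ at a point $x^*$ with $\|x_0-x^*\|\le R_0$, where $R_0>0$.*

**Assumption 3** ($(L_0,L_1)$-smoothness). *For some $L_0>0$ and $L_1\ge0$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_0+L_1\|\nabla f(x)\|}{2}\|y-x\|^2\quad\text{whenever }L_1\|y-x\|\le1.$$

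For $L_1=0$ this is ordinary smoothness. The common condition $\|\nabla f(x)-\nabla f(y)\|\le(L_0'+L_1'\sup_{[x,y]}\|\nabla f\|)\|x-y\|$ implies it with $(L_0,L_1)=(2L_0',2L_1')$.

**Assumption 4** (Stochastic oracle). *For some $\alpha\in(1,2]$ and all $x$, we have $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha$.*

Clipped-SGD draws independent samples $\xi_k$ and sets
$$x_{k+1}=x_k-\gamma_k\,\mathrm{clip}(\nabla f(x_k,\xi_k),\lambda_k).$$
A *schedule* is a pair of deterministic positive sequences $(\gamma_k),(\lambda_k)$. We put $R=2R_0$ and $\kappa=1+L_1R$, and $\delta\in(0,1)$ is the failure probability.

## 3 RELATED WORKS

**Smooth objectives.** Sadiev et al. (2023) and Nguyen et al. (2023) give high-probability bounds for averaged iterates. With a known horizon, Liu (2026) and Jiang et al. (2026) obtain the optimal order $K^{-1/q}$ for the last iterate.

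The closest horizon-free result is that of Peng et al. (2026). Their schedule does not use $\delta$, whereas ours does, as in Chezhegov et al. Their lower bound also covers adaptive rules, but identifies only the exponent $\nu$. Li et al. (2026) characterize the time-uniform rates of unclipped SGD under sub-Gaussian noise. Theorem 2 answers the analogous question for clipping and heavy tails.

**Generalized smoothness.** Gorbunov et al. (2025) and Vankov et al. (2025) treat exact gradients. El Bakkali El Kadi et al. (2026) analyze Clipped-SGD under Assumption 4 with a known horizon, for the best iterate and for an average of selected iterates. Their burn-in for the best iterate is quadratic in $L_1R_0$. For the average it is roughly $L_1R_0$ times the logarithm of the initial gap. This is shorter than ours for small gaps, but quadratic in the worst case, since the gap can be exponential in $L_1R_0$. Accelerated methods (El Bakkali El Kadi & Gorbunov, 2026) and oracle complexity (Rudomanov et al., 2026) are separate questions from the one studied here.

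## 4 MAIN RESULTS

Fix weights $w_0\ge w_1\ge\dots>0$ with $\sum_jw_j\le1$, and define
$$\epsilon_j=2^{-j}(L_0R^2+1040\,\sigma R),\qquad \ell_j=\ln\frac{16}{w_j\delta},\qquad H_j=\Big(\frac{520}{w_j}\Big)^{q-1}\Big(\frac{\sigma R}{\epsilon_j}\Big)^{q},$$
$$M_j=e+\sqrt{2L_0R^2/\epsilon_j}+2L_1R,\qquad Q_j=12M_j\Big(1+\frac{\ell_j}{\ln M_j}\Big).$$
The schedule is piecewise constant, and the iterate is never reset.

- **Warm-up.** Let $N=2^J$ be the least power of two with $N\ge\kappa^{6/5}$. For $i=0,\dots,J$, take $2^{-i}N$ steps with $\lambda=32N^3\epsilon_0/(\delta R)$ and $\gamma=2^{-i}R/(2\sqrt N\lambda)$.
- **Stage $j=0,1,\dots$** Take $n_j=\lceil25R^2/(\gamma^{(j)}\epsilon_j)\rceil$ steps with
$$\lambda^{(j)}=\frac{\epsilon_j}{R}\max\Big\{\sqrt{\ell_j+4^{-j}\kappa^{2/5}},\ H_j\Big\},\qquad \gamma^{(j)}=\min\Big\{\frac1{8L_0},\ \frac{R}{Q_j\lambda^{(j)}}\Big\}.$$

Let $T_{-1}=2N-1$ and $T_j=T_{j-1}+n_j$, so that stage $j$ ends at time $T_j$.

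**Theorem 1.** *Let Assumptions 1–4 hold. With probability at least $1-\delta$, Clipped-SGD with this schedule satisfies*
$$f(x_K)-f^*\le8\epsilon_j\qquad\text{for all }j\ge0\text{ and all }K\ge T_j.$$

**Corollary 1.** *Take $w_j=\frac1{(j+1)(j+2)}$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $K\ge C\kappa^{6/5}\ln^3(e/\delta)$ simultaneously,*
$$f(x_K)-f^*\lesssim\frac{L_0R^2}{K}+\sigma R\Big(\frac{\kappa\Lambda_K}{K}\Big)^{\frac{\alpha-1}{\alpha}}+(L_0R^2)^{\frac{\alpha-1}{3\alpha-1}}(\sigma R)^{\frac{2\alpha}{3\alpha-1}}\Big(\frac{\Lambda_K}{K}\Big)^{\nu},$$
*where $\Lambda_K=(\ln K)^{2/(\alpha-1)}\ln\frac{\ln K}{\delta}$.*

The last term is asymptotically dominant and does not involve $L_1$. Other weights reduce the logarithmic factor, and the next theorem shows that nothing beyond this is possible.

Fix $L_0,R_0,\sigma>0$, $L_1\ge0$, $\alpha$ and $\delta$. Call a sequence $(b_K)$ *attainable* if there are a schedule and constants $C,K_0$, which may depend on these parameters, such that
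$$\mathbb P\{f(x_K)-f^*\le Cb_K\text{ for all }K\ge K_0\}\ge1-\delta$$
for every problem satisfying Assumptions 1–4, in every dimension.

**Theorem 2.** *Let $h$ be positive and nondecreasing, with $h(K)=o(K^\nu)$. The rate $h(K)K^{-\nu}$ is attainable if and only if*
$$\sum_{K\ge1}\frac1{K\,h(K)^{(3\alpha-1)/2}}<\infty.\tag{1}$$
*When (1) holds, the schedule of Theorem 1 with suitable weights attains this rate.*

Table 1: High-probability guarantees for Clipped-SGD, with $\delta$ and the problem parameters fixed.

| Reference | Smoothness | Iterate | Horizon-free | Rate |
|---|---|---|---|---|
| Chezhegov et al. (2026) | $L$ | Last | Yes | $K^{-2/(3q)}\ln^2K$ |
| Peng et al. (2026) | $L$ | Last | Yes | $K^{-\nu}\ln^4K$ |
| **Theorems 1 and 2** | $(L_0,L_1)$ | Last | Yes | $K^{-\nu}\ln^cK$ **iff** $c>\frac2{3\alpha-1}$ |
| Liu (2026); Jiang et al. (2026) | $L$ | Last | No | $K^{-1/q}$ |
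| El Bakkali El Kadi et al. (2026) | $(L_0,L_1)$ | Best or average | No | $K^{-1/q}$ |
| **Theorem 3** | $(L_0,L_1)$ | Last | No | $K^{-1/q}$ |

### 4.1 PROOF SKETCH AND TECHNICAL NOVELTIES

**A potential over all sublevel sets.** Let $d_a(x)$ be the distance from $x$ to $\{f-f^*\le a\}$. Our main tool is
$$V(x)=s(s-1)\int_0^\infty a^{s-2}d_a(x)^2\,da.$$
A gradient step decreases $V$ in proportion to the $s$-th power of the error. Noise affects only the levels below or slightly above the current error, and contributes the $(s-1)$-th power. Thus $V$ is nearly a supermartingale. Once the error reaches $\epsilon_j$, one maximal inequality keeps it below $8\epsilon_j$ forever.

**Shortening the burn-in.** A clipped step decreases $d_0^2$ in proportion to $(f-f^*)/\|\nabla f\|$, and it decreases $\ln(f-f^*)$ in proportion to the reciprocal. By Cauchy–Schwarz, about $\kappa\sqrt U$ short steps remove a logarithmic gap of size $U$. The warm-up reaches such a gap in about $\kappa^2/U^2$ longer steps. Taking $U=\kappa^{2/5}$ gives $\kappa^{6/5}$.

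**Why a series appears.** A bound valid at all times limits the length $\gamma_k\lambda_k$ of most steps. This forces a clipping bias, which accumulates across stages on a nearly flat objective. Undoing the displacement requires larger stepsizes, which create more bias. The feedback can be controlled only if (1) holds.

**Borrowed ideas.** Lemma 1 is standard (see Gorbunov et al., 2025). El Bakkali El Kadi et al. (2026) absorb part of the clipping bias into the gradient step, and count clipped steps through a contraction of the gap. Lemmas 2 and 5 build on these two ideas. Localization without a union bound over time follows Nguyen et al. (2023). The inequality for normalized steps in Lemma 7 goes back to Nesterov (1984). Comparison with earlier iterates over shrinking blocks follows Shamir & Zhang (2013) and Jain et al. (2021). Peng et al. (2026) use rare spikes to limit step lengths, as we do in Step 1 of the lower bound.

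### 4.2 A KNOWN HORIZON

When $K$ is given, the third term of Corollary 1 can be removed.

**Theorem 3.** *Let Assumptions 1–4 hold, let $Q=16(\ln(4/\delta)+L_1R)$, and let $K\ge7000Q^2$. Choose*
$$\lambda_k=\lambda=\max\Big\{\frac{8L_0R}{Q},\ \sigma\Big(\frac{20K}{Q}\Big)^{1/\alpha}\Big\},\qquad\gamma_k=\frac{R}{Q\lambda}\Big(1-\frac kK\Big)^3.$$
*Then, with probability at least $1-\delta$,*
$$f(x_K)-f^*\lesssim\frac{L_0R^2}{K}+\sigma R\Big(\frac QK\Big)^{\frac{\alpha-1}\alpha}.$$

## 5 CONCLUSION

Horizon-free last-iterate guarantees for Clipped-SGD extend to $(L_0,L_1)$-smooth objectives. For every $L_1\ge0$, the attainable rates are described by the same test (1).

**Limitations and future work.** Our schedules use the problem parameters and $\delta$, and the constants are conservative. Theorem 2 concerns predetermined schedules and bounds valid at all times. It does not cover adaptive rules or a single fixed time. We do not claim that the burn-in exponent $6/5$ is optimal.

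## A TECHNICAL DETAILS

**Additional notation.** We take $f^*=0$. In all upper bounds we rescale space so that $R=1$. Let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$, and put
$$g_k=\nabla f(x_k),\qquad m_k=\max\{\lambda_k,\|g_k\|\},\qquad\eta_k=\gamma_k\lambda_k,\qquad\beta_k=\sigma^\alpha\lambda_k^{1-\alpha}.$$
For $a\ge0$, let $P_a$ be the projection onto $\{f\le a\}$, and let $d_a(x)=\|x-P_ax\|$. Step $k$ is *admissible* if $\gamma_kL_0\le1/8$ and $\eta_kL_1\le1/16$.

We use Ville's inequality: a nonnegative supermartingale started at $Z_0$ ever reaches $c>0$ with probability at most $Z_0/c$. Probabilities in statements that start at a time $\tau$ are conditional on the past at $\tau$.

**Lemma 1.** *We have $\|\nabla f\|^2\le2(L_0+L_1\|\nabla f\|)f$. For $\epsilon>0$, let $\mu(\epsilon)=\sqrt{2L_0/\epsilon}+2L_1$. Then $\|\nabla f\|\le\mu(\epsilon)f$ wherever $f\ge\epsilon$, and $\ln\max\{f,\epsilon\}$ is $\mu(\epsilon)$-Lipschitz.*

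*Proof.* Apply Assumption 3 with $y=x-\nabla f(x)/(L_0+L_1\|\nabla f(x)\|)$ and use $f(y)\ge0$. Solving the resulting quadratic inequality gives $\|\nabla f\|\le\sqrt{2L_0f}+2L_1f$, which implies the other claims. $\square$

**Lemma 2** (Clipped step). *We can write $x_{k+1}=y_k+u_k$ with $y_k=x_k-t_kg_k$, where $t_k$ is determined by the past and*
$$\frac{2\eta_k}{3m_k}\le t_k\le\min\Big\{\gamma_k,\frac{2\eta_k}{m_k}\Big\},\qquad\|u_k\|\le3\eta_k,$$
$$\|\mathbb E_ku_k\|\le3t_k\beta_k,\qquad\mathbb E_k\|u_k\|^2\le15t_k\eta_k\beta_k.$$

*Proof.* Drop the index $k$. Let $\hat g=g+\zeta$ be the stochastic gradient, and put $\hat m=\max\{\lambda,\|\hat g\|\}$, $c=\lambda/m$ and $\hat c=\lambda/\hat m$. Since $|m-\hat m|\le\|\zeta\|$, we have $|\hat c-c|\le c\|\zeta\|/\hat m$.

Let $\tilde c=\hat c$ if $\|\zeta\|\le m/2$, and $\tilde c=c$ otherwise. Then $\frac23c\le\tilde c\le\min\{1,2c\}$. Setting $t=\gamma\mathbb E\tilde c$ and $u=tg-\gamma\hat c\hat g$ gives the bounds on $t$ and $\|u\|$.

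The vector $r=\hat c\hat g-\tilde cg-c\zeta$ equals $(\hat c-c)\zeta$ in the first case and $(\hat c-c)\hat g$ in the second. Hence
$$\|r\|\le c\|\zeta\|\min\{1,2\|\zeta\|/m\}\le2c\|\zeta\|^\alpha\lambda^{1-\alpha}.$$
As $\mathbb Eu=-\gamma\mathbb Er$, we get $\|\mathbb Eu\|\le2\gamma c\beta\le3t\beta$.

Finally, $\|\hat c\hat g-cg\|\le2c\min\{\|\zeta\|,m\}$. So the variance of $u$ is at most $4\gamma^2c^2m^{2-\alpha}\sigma^\alpha\le6t\eta\beta$. Add $\|\mathbb Eu\|^2\le3\eta\cdot3t\beta$. $\square$

## B MISSING PROOFS

We first prove a descent lemma and a localization bound. We then show that the iterates reach each target level and stay near it. The theorems follow.

### B.1 DESCENT LEMMA

**Lemma 3.** *For an admissible step, $f(x_k)/2\le f(y_k)\le f(x_k)$. Moreover, for all $a\ge0$,*
$$d_a(y_k)^2\le d_a(x_k)^2-2t_k(f(y_k)-a)_+,\tag{2}$$
$$d_a(x_{k+1})^2\le d_a(y_k)^2+2\langle y_k-P_ay_k,u_k\rangle+\|u_k\|^2.\tag{3}$$

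*Proof.* Lemma 2 gives $t_k(L_0+L_1\|g_k\|)\le1/4$. Assumption 3 then gives $f(y_k)\le f(x_k)-\frac{t_k}2\|g_k\|^2$. Convexity and Lemma 1 give $f(y_k)\ge f(x_k)-t_k\|g_k\|^2\ge f(x_k)/2$. For every $z$,
$$\|y_k-z\|^2\le\|x_k-z\|^2-2t_k(f(x_k)-f(z))+t_k^2\|g_k\|^2\le\|x_k-z\|^2-2t_k(f(y_k)-f(z)).$$
If $f(y_k)>a$, take $z=P_ax_k$ to obtain (2). Otherwise $d_a(y_k)=0$ and (2) is trivial. For (3), expand $\|x_{k+1}-P_ay_k\|^2$. $\square$

**Lemma 4** (Localization). *Let $\rho>0$ and $\ell\ge1$, and let $\tau$ be a stopping time with $d_a(x_\tau)\le\rho$. Suppose all steps $k\ge\tau$ are admissible, $\eta_k\le\rho/(15\ell)$, and $\sum_{k\ge\tau}\gamma_k\beta_k\le\rho/20$. With probability at least $1-e^{-\ell}$,*
$$d_a(x_k)^2+2\sum_{\tau\le i<k}t_i(f(y_i)-a)_+\le4\rho^2\qquad\text{for all }k\ge\tau.$$

*Proof.* Let $\theta=\ell/\rho^2$ and
$$X_k=\big(2\langle y_k-P_ay_k,u_k\rangle+\|u_k\|^2\big)\mathbf 1\{d_a(x_k)\le2\rho\}.$$
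By (2) and Lemma 2,
$$|X_k|\le5\rho\|u_k\|\le1/\theta,\qquad\mathbb E_kX_k\le13\rho\gamma_k\beta_k,\qquad\theta\,\mathbb E_kX_k^2\le25\rho\gamma_k\beta_k.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\big(\theta\sum_{\tau\le i<k}(X_i-38\rho\gamma_i\beta_i)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$ all partial sums of the $X_i$ are at most $3\rho^2$. On this event, summing (2) and (3) shows by induction that every indicator equals one and that the claim holds. $\square$

### B.2 REACHING A LEVEL AND STAYING NEAR IT

**Lemma 5** (Reaching a level). *From time $\tau$, take $n\ge25/(\gamma\epsilon)$ admissible steps with constant $\gamma,\lambda$ and $\beta\le\lambda/18$. Suppose $\ln(f(x_\tau)/\epsilon)+\ell\le25\lambda^2/\epsilon^2$. Then the event*
$$\min_{\tau\le k\le\tau+n}f(x_k)>\epsilon\qquad\text{and}\qquad\sum_{\tau\le k<\tau+n}t_kf(x_k)\le4$$
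*has probability at most $e^{-\ell}$.*

*Proof.* Write $f_k=f(x_k)$. Since $\|x_{k+1}-x_k\|\le\eta$, Assumption 3 and Lemma 2 give
$$\begin{aligned}\mathbb E_kf_{k+1}&\le f_k-t_k\|g_k\|^2+3t_k\beta\|g_k\|+\tfrac{\eta^2}2(L_0+L_1\|g_k\|)\\&\le f_k-\tfrac23\eta(m_k-\lambda)+\tfrac13\eta\lambda+\tfrac3{32}\eta m_k\ \le\ f_k-\eta(m_k/2-\lambda).\end{aligned}$$
Thus $f_k\exp\big(\sum_{\tau\le i<k}\eta(m_i/2-\lambda)/f_i\big)$, stopped when $f_k\le\epsilon$, is a nonnegative supermartingale. With probability at least $1-e^{-\ell}$ it never exceeds $e^\ell f_\tau$. If in addition $f_k>\epsilon$ throughout, then
$$\sum_{\tau\le k<\tau+n}\frac{\eta(m_k/2-\lambda)}{f_k}\le\frac{25\lambda^2}{\epsilon^2}\le\frac{n\eta\lambda}{\epsilon},\qquad\text{so}\qquad\sum_{\tau\le k<\tau+n}\frac{m_k}{f_k}\le\frac{4n\lambda}\epsilon.$$
By Cauchy–Schwarz, $\sum t_kf_k\ge\frac23\eta\sum f_k/m_k\ge\gamma n\epsilon/6>4$. $\square$

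**Lemma 6** (Staying near a level). *Let $\tau$ be a stopping time with $f(x_\tau)\le\epsilon$. Let $M\ge\max\{e,\mu(\epsilon)\}$, $\ell>0$ and $s=2\ln M+\ell$. Suppose all steps $k\ge\tau$ are admissible, and*
$$\eta_k\le\bar\eta:=\frac{\ln M}{6Ms},\qquad\beta_k\le\frac\epsilon7,\qquad\sum_{k\ge\tau}\gamma_k\beta_k\le\frac1{20}.$$
*Then the probability that $d_0(x_k)\le2$ for all $k\ge\tau$, while $f(x_k)\ge e^2\epsilon$ for some $k\ge\tau$, is at most $6e^{-\ell}$.*

*Proof.* Let $V$ be as in Section 4.1. It is finite because $d_a(x)=0$ for $a\ge f(x)$. We use two facts:
$$s(s-1)\int_0^\phi a^{s-2}(\phi-a)\,da=\phi^s,\qquad d_a(x)\le d_0(x)\Big(1-\frac a{f(x)}\Big)\quad\text{for }a<f(x).\tag{4}$$
The second follows from convexity on the segment from $x$ to $P_0x$.

Suppose $d_0(x_k)\le2$, and put $\phi=f(y_k)$ and $\psi=\max\{\phi,\epsilon\}$. By (2) and (4),
$$V(y_k)\le V(x_k)-2t_k\phi^s,\qquad s(s-1)\int_0^\infty a^{s-2}d_a(y_k)\,da\le2\phi^{s-1}.$$
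By Lemmas 1 and 2, both $f(y_k)$ and $f(x_{k+1})$ are at most $\psi e^{3M\bar\eta}$. We therefore need to integrate (3) only up to this level, which is determined by the past. Lemma 2 yields
$$\mathbb E_kV(x_{k+1})\le V(y_k)+12t_k\beta_k\phi^{s-1}+15t_k\beta_k\,s\bar\eta\,e^{3Ms\bar\eta}\,\psi^{s-1}.$$
Here $15s\bar\eta e^{3Ms\bar\eta}=\frac{5\ln M}{2\sqrt M}\le2$. Consequently,
$$\mathbb E_kV(x_{k+1})\le V(x_k)-2t_k\phi^s+14t_k\beta_k\psi^{s-1}\le V(x_k)+14\gamma_k\beta_k\epsilon^{s-1},$$
where the last step uses $\beta_k\le\epsilon/7$ when $\phi\ge\epsilon$.

We may assume $d_0(x_\tau)\le2$. The process $V(x_k)+14\epsilon^{s-1}\sum_{i\ge k}\gamma_i\beta_i$, stopped when $d_0(x_k)>2$, is then a nonnegative supermartingale. By (4),
$$V(x_\tau)\le4s(s-1)\int_0^\epsilon a^{s-2}(1-a/\epsilon)^2\,da=\frac{8\epsilon^{s-1}}{s+1}.$$
Since $s\ge2$, the process starts below $4\epsilon^{s-1}$.

If $f(x)\ge e^2\epsilon$, Lemma 1 gives $d_a(x)\ge1/M$ for all $a\le e\epsilon$. Then $V(x)\ge s(e\epsilon)^{s-1}/M^2\ge2e^{\ell-1}\epsilon^{s-1}$. Ville's inequality bounds the probability in question by $2e^{1-\ell}\le6e^{-\ell}$. $\square$

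**Lemma 7** (Warm-up). *With probability at least $1-\delta/4$, the point $x=x_{T_{-1}}$ satisfies $d_0(x)\le1$ and $\ln(f(x)/\epsilon_0)\le21\kappa^{2/5}+\ln(1/\delta)$.*

*Proof.* By Markov's inequality, with probability at least $1-\delta/4$ all $2N-1$ noise vectors have norm at most $8N\epsilon_0/\delta=\lambda/(4N^2)$. Work on this event.

Clipping is nonexpansive, so each step differs from $-\gamma_k\mathrm{clip}(g_k,\lambda)$ by at most $\eta_k/(4N^2)\le\eta_k^2/2$. Hence, whenever $\|x_k-z\|\le1$,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\gamma_k\langle\mathrm{clip}(g_k,\lambda),x_k-z\rangle+2\eta_k^2.\tag{5}$$
Since $\sum\eta_k^2\le2/7$, induction with $z=x^*$ gives $\|x_k-x^*\|^2\le1/4+4/7<1$ throughout the warm-up.

The function $\varphi=\frac1{2\kappa}\ln\max\{f/\lambda,1\}$ is $1$-Lipschitz by Lemma 1. For $a\ge0$, let $\tilde d_a$ be the distance to the convex set $\{\varphi\le a\}$, and let $z$ be the projection of $x_k$ onto it.

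Suppose $\varphi(x_k)>a$. Then $\|g_k\|\ge f(x_k)>\lambda$. The point $z'=z+(\varphi(x_k)-a)g_k/\|g_k\|$ satisfies $f(z')\le f(x_k)$, so $\langle g_k,z'-x_k\rangle\le0$. With (5), this gives
$$\tilde d_a(x_{k+1})^2\le\tilde d_a(x_k)^2-2\eta_k(\varphi(x_k)-a)_++2\eta_k^2.\tag{6}$$
If $\varphi(x_k)\le a$, then (6) is trivial.

Let $r_i=2^{-i}/(2\sqrt N)$ be the value of $\eta_k$ in block $i$, and let $a_i$ be the minimum of $\varphi(x_k)$ over the steps $k$ of that block. Summing (6) over block $0$ with $a=0$ gives $a_0\le\frac32r_0$. Summing it with $a=a_i$, from the minimizing step of block $i$ to the end of block $i+1$, gives $a_{i+1}\le a_i+9r_{i+1}$.

The last block has one step, so $\varphi(x)\le a_J+r_J\le12r_0$. Thus $\ln(f(x)/\lambda)\le12\kappa^{2/5}$. Finally, $N\le2\kappa^{6/5}$ gives $\ln(32N^3)\le9\kappa^{2/5}$. $\square$

### B.3 PROOFS OF THEOREM 1 AND COROLLARY 1

**Proof of Theorem 1.** The sequence $Q_j$ is nondecreasing, because $M/\ln M$ increases for $M\ge e$. Also $Q_j\ge\max\{24L_1,12e(1+\ell_j)\}$. Every step of stage $j$ is therefore admissible, and the definitions give
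$$\eta_k\le1/Q_j,\qquad\lambda_k\ge\epsilon_j,\qquad\beta_k\le w_j\epsilon_j/520,\qquad n_j\gamma^{(j)}\le26/\epsilon_j.$$
In particular, $\sum_{k\ge T_{-1}}\gamma_k\beta_k\le1/20$.

On the event of Lemma 7, apply Lemma 4 at time $T_{-1}$ with $(a,\rho,\ell)=(0,1,\ell_0)$. Outside an event of probability at most $e^{-\ell_0}$, and using $2f(y_k)\ge f(x_k)$, we obtain
$$\sup_{k\ge T_{-1}}d_0(x_k)\le2,\qquad\sum_{k\ge T_{-1}}t_kf(x_k)\le4.\tag{7}$$

Let $\tau_j$ be the first $k\ge T_{j-1}$ with $f(x_k)\le\epsilon_j$. For each $j$ we exclude two more events, both with $(\epsilon,\ell)=(\epsilon_j,\ell_j)$:

- the event of Lemma 5 at time $T_{j-1}$, when its condition on $f(x_{T_{j-1}})$ holds;
- the event of Lemma 6 at time $\tau_j$ with $M=M_j$, when $\tau_j<\infty$. This lemma applies because $1/Q_i\le1/Q_j\le\bar\eta$ for $i\ge j$.

The total excluded probability is at most $\delta/4+e^{-\ell_0}+7\sum_je^{-\ell_j}\le\delta$.

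On the remaining event we use induction on $j$. The starting condition of Lemma 5 holds for $j=0$ by Lemma 7. For $j\ge1$ it holds because $f(x_{T_{j-1}})\le16\epsilon_j$ and $\ln16\le\ell_j$. By (7) and Lemma 5, $\tau_j\le T_j$. By (7) and Lemma 6, $f(x_k)<e^2\epsilon_j<8\epsilon_j$ for all $k\ge\tau_j$. $\square$

**Stage lengths.** We have $Q_j\ge120$ and $\lambda^{(j)}\ge\sigma$. Hence $25/\gamma^{(j)}\ge\max\{200L_0,3000\sigma\}\ge2\epsilon_0$, and $n_j\ge2^{j+1}$. On the event of Theorem 1, for $j\ge1$,
$$T_{j-1}\le K<T_j\quad\Longrightarrow\quad2^j\le K\ \text{ and }\ f(x_K)\le16\epsilon_j.\tag{8}$$
Both $L_0/\epsilon_j$ and $Q_jH_j$ at least double from one stage to the next. Summing $n_i\le26/(\gamma^{(i)}\epsilon_i)$ therefore gives
$$T_j\lesssim\kappa^{6/5}+\sum_{i\le j}Q_i\big(\sqrt{\ell_i}+2^{-i}\kappa^{1/5}\big)+\frac{L_0}{\epsilon_j}+Q_jH_j.\tag{9}$$

**Proof of Corollary 1.** Let $\ell=\ln(e/\delta)$. We have $\ell_i\lesssim\ell+\ln(i+2)$, $L_0/\epsilon_i\le2^i$ and $Q_i\lesssim\ell_i(\kappa+\sqrt{L_0/\epsilon_i})$. Substitute these into (9) and use $\ell_j^{3/2}\sqrt{L_0/\epsilon_j}\le\ell_j^3+L_0/\epsilon_j$:
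$$T_j\lesssim\Big[\kappa^{6/5}\ell+(j+1)\kappa\ell_j^{3/2}+\ell_j^3\Big]+\frac{L_0}{\epsilon_j}+\ell_j\kappa H_j+\ell_j\sqrt{\frac{L_0}{\epsilon_j}}\,H_j.\tag{10}$$
Since $H_0\le1$, we get $T_0\lesssim\kappa^{6/5}\ell^3$. For large $C$, every $K\ge C\kappa^{6/5}\ell^3$ thus falls under (8) for some $1\le j\le\log_2K$.

The bracket in (10) is then $\lesssim K/C+K^{5/6}\ln^2K$. For a large absolute $C$, it contributes at most $K/2$ to the bound on $T_j$. As $K<T_j$, one of the last three terms of (10) is $\gtrsim K$. Solve each case for $\epsilon_j$, using $1/w_j\lesssim\ln^2K$ and $\ell_j\lesssim\ln(\ln K/\delta)$. This gives the three terms of the corollary. The constants are absolute because $(q-1)/q$ and $(q-1)\nu$ are at most one. $\square$

### B.4 PROOF OF THEOREM 2

In this section, constants may depend on everything except the time and stage indices.

**Sufficiency.** By Cauchy condensation, (1) allows us to take $w_j=c\,h(2^j)^{-(3\alpha-1)/2}$ with $\sum_jw_j=1$. Since $h(K)=o(K^\nu)$, we have $\ell_j=\mathcal O(j+1)=\mathcal O(\ln M_j)$. Hence $Q_j=\mathcal O(2^{j/2})$.

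As $(q-1)(3\alpha-1)/2=q+1/2=1/\nu$, inequality (9) gives $T_j=\mathcal O\big((2^jh(2^j))^{1/\nu}\big)$. By (8), for $T_{j-1}\le K<T_j$,
$$f(x_K)=\mathcal O(2^{-j})=\mathcal O\big(h(2^j)K^{-\nu}\big)=\mathcal O\big(h(K)K^{-\nu}\big).$$

**Necessity.** Rescale so that $L_0=\sigma=1$. Suppose a schedule guarantees $f(x_k)\le b_k:=Ch(k)k^{-\nu}$ for all $k\ge K_0\ge1$, with probability at least $1-\delta$ on every problem. Our objectives are $1$-smooth, so they satisfy Assumption 3 for every $L_1$.

*Step 0: the noise law may depend on time.* Fix a finite $K$ and a one-dimensional objective $f$. Let $\zeta_0,\dots,\zeta_{K-1}$ be independent, centered, finitely supported variables with $\mathbb E|\zeta_k|^\alpha\le1$. We claim that the guarantee up to time $K$ also holds for the stochastic gradients $f'(x_k)+\zeta_k$.

Consider the objective $(x,v)\mapsto f(x)$ on $\mathbb R\times\mathbb R^K$, started at $v=0$. At a point where $v$ has $i<K$ nonzero coordinates, let the oracle return
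$$\big(f'(x)+(1-\varepsilon)\zeta_i,\ \pm\varepsilon e_{i+1}\big),$$
with a fresh copy of $\zeta_i$ and an independent uniform sign. Elsewhere let it be exact. This oracle satisfies Assumption 4, and $i=k$ at time $k$.

As $\varepsilon\to0$, the first coordinate converges to the one-dimensional trajectory for each of the finitely many noise outcomes. A strict violation of the bound persists for small $\varepsilon$, which proves the claim.

*Step 1: long steps are negligible.* Let $r_k=\sqrt{2b_k}+\sqrt{2b_{k+1}}$, which tends to zero. Call $k\ge K_0$ *long* if $\eta_k>r_k$. For $f(x)=x^2/2$, the guarantee forces $|x_{k+1}-x_k|\le r_k$ for all $k\ge K_0$.

At a long step, put $Z_k=\max\{1,2r_k/\gamma_k\}$, and let $\zeta_k=\pm Z_k$ with probability $Z_k^{-\alpha}/2$ each. In all other cases let $\zeta_k=0$. Whatever the past, with probability at least $Z_k^{-\alpha}/2$ the stochastic gradient has magnitude at least $Z_k$, and the step exceeds $r_k$. Letting $K\to\infty$ gives
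$$\prod_{k\text{ long}}(1-Z_k^{-\alpha}/2)\ge1-\delta.$$
Thus $\sum_{k\text{ long}}Z_k^{-\alpha}<\infty$, so $Z_k=2r_k/\gamma_k$ for all but finitely many long $k$. Since $r_k$ is bounded,
$$\sum_{k\text{ long}}\gamma_k^\alpha r_k^{1-\alpha}<\infty.\tag{11}$$

*Step 2: short steps accumulate bias.* Choose $k_1\ge K_0$ so that $\bar r=\sup_{k\ge k_1}r_k<(1-\delta)R_0/8$ and $b_k\le R_0/32$ for all $k\ge k_1$. Call $k$ *short* if $k\ge k_1$ and $\eta_k\le r_k$. For short $k$, put
$$z_k=\max\{1,\lambda_k\},\qquad\tilde\gamma_k=\frac{\eta_k}{z_k},\qquad\pi_k=\tfrac12(4z_k)^{-\alpha},\qquad\zeta_k=4z_k(\chi_k-\pi_k),$$
with independent $\chi_k\sim\mathrm{Bernoulli}(\pi_k)$. Then $\mathbb E|\zeta_k|^\alpha\le2\pi_k(4z_k)^\alpha=1$. For all other $k$, put $\zeta_k=0$ and $\tilde\gamma_k=\gamma_k$.

Fix $K>k_1$, and define
$$B_K=\sum_{k<K\text{ short}}\pi_k\eta_k,\qquad D_K=\frac{R_0}2+B_K,\qquad\Gamma_K=\sum_{k<K}\tilde\gamma_k,\qquad\theta=\frac{2b_K}{D_K}\le\frac18.$$
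Start at $x_0=R_0$ on the objective with $f(0)=0$ and $f'(x)=\min\{x_+,\theta\}$. At a short step with $\chi_k=0$,
$$x_{k+1}-x_k\ge\gamma_k\,\mathrm{clip}(4z_k\pi_k-\theta,\lambda_k)\ge\tilde\gamma_k(4z_k\pi_k-\theta)=4\pi_k\eta_k-\theta\tilde\gamma_k.$$
For the middle inequality, note that clipping is inactive if $\lambda_k\ge1$, while $4z_k\pi_k-\theta\in[0,1]$ if $\lambda_k<1$. If $\chi_k=1$, the increment is at least $-\eta_k$. At a step that is not short, it is at least $-\theta\tilde\gamma_k$. As $4\pi_k\le1$, it follows that
$$x_K\ge R_0+4B_K-\theta\Gamma_K-2Y,\qquad Y=\sum_{k<K\text{ short}}\eta_k\chi_k.$$

The variable $Y$ has mean $B_K$ and variance at most $\bar rB_K$. By Chebyshev's inequality,
$$\mathbb P\{Y>B_K+D_K/2\}\le8\bar r/R_0<1-\delta.$$
Some outcome therefore has both $x_K\ge D_K-\theta\Gamma_K$ and $f(x_K)\le b_K$. Since $f(x)\ge\theta x-\theta^2/2$, this gives the deterministic inequality
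$$D_K^2\le4b_K(\Gamma_K+1/2)\qquad\text{for all }K>k_1.\tag{12}$$

*Step 3: summation.* From now on, sums over $k$ start at $k_1$. Let $a_k=\tilde\gamma_k^\alpha r_k^{1-\alpha}$ and $A_K=1+\sum_{k<K}a_k$. For short $k$ we have $a_k\le\eta_kz_k^{-\alpha}\le32\pi_k\eta_k$. Together with (11), this shows $A_K=\mathcal O(D_K)$. Since $\tilde\gamma_{k_1}>0$, inequality (12) yields
$$A_K^2\le C_1h(K)K^{-\nu}\sum_{k<K}\tilde\gamma_k.$$

For $k<K$ we have $r_k=\mathcal O(h(K)^{1/2}k^{-\nu/2})$. Also $\nu/2+\nu(q-1)=1-\nu$. Hölder's inequality gives
$$\Big(\sum_{k<K}\tilde\gamma_k\Big)^\alpha\le\Big(\sum_{k<K}r_kk^{-\nu(q-1)}\Big)^{\alpha-1}\sum_{k<K}a_kk^\nu\le C_2\big(h(K)^{1/2}K^\nu\big)^{\alpha-1}\sum_{k<K}a_kk^\nu.$$
Combine the last two displays and use $A_K\ge A_{k+1}$:
$$\frac1{K\,h(K)^{(3\alpha-1)/2}}\le\frac{C_3}{K^{1+\nu}}\sum_{k<K}\frac{a_kk^\nu}{A_{k+1}^{2\alpha}}.$$
Now sum over $K>k_1$. Since $\sum_{K>k}K^{-1-\nu}\le k^{-\nu}/\nu$, the total is at most
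$$\frac{C_3}\nu\sum_k\frac{A_{k+1}-A_k}{A_{k+1}^{2\alpha}}\le\frac{C_3}\nu\int_1^\infty z^{-2\alpha}\,dz<\infty.$$
This proves (1). $\square$

### B.5 PROOF OF THEOREM 3

Let $\ell=\ln(4/\delta)$, $\gamma=1/(Q\lambda)$ and $\epsilon=7000/(\gamma K)$. All steps are admissible, and $\gamma K\beta\le1/20$. The condition on $K$ gives $\epsilon\le\lambda/Q$. Hence $a\mu(a)\le\epsilon\mu(\epsilon)\le\lambda$ for $0<a\le\epsilon$.

For $0\le i\le J=\lfloor\log_2K\rfloor$, let $I_i=\{k:2^{-i-1}K<K-k\le2^{-i}K\}$. Then $I_J=\{K-1\}$ and $|I_i|\ge2^{-i}K/3$, so $\sum_{k\in I_i}\gamma_k>16^{-i}\gamma K/24$. From the start of $I_i$ onwards, $\eta_k\le8^{-i}/Q$ and $\sum_k\gamma_k\beta\le16^{-i}/20$.

Suppose $0\le a<a'\le\epsilon$ and $f(y_k)>a'$. Lemmas 1 and 3 give $f(x_k)/m_k\ge a'/\lambda$, and therefore
$$2t_k(f(y_k)-a)\ge t_kf(x_k)\frac{a'-a}{a'}\ge\frac23\gamma_k(a'-a).$$
If $f(y_k)>a'$ throughout $I_i$, it follows that
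$$2\sum_{k\in I_i}t_k(f(y_k)-a)_+>\frac{16^{-i}\gamma K}{36}(a'-a).\tag{13}$$

Put $\rho_i=(i+1)8^{-i}$, $a_0=144/(\gamma K)$ and $a_{i+1}=a_i+16^{i+1}\rho_i^2a_0$. Since $\sum_{i\ge0}(i+1)^24^{-i}=80/27$, every $a_i$ is at most $\epsilon$. Let $\tau_i$ be the first $k\in I_i$ with $f(y_k)\le a_i$.

Lemma 4 with $(a,\rho)=(0,1)$, together with (13), shows that $\tau_0$ exists except with probability $e^{-\ell}$. If $\tau_i$ exists and $i<J$, then $d_{a_i}(x_{\tau_i+1})\le3\cdot8^{-i}/Q\le\rho_i$. Apply Lemma 4 at time $\tau_i+1$ with parameters $a_i$, $\rho_i$ and $(i+1)\ell$. By (13), $\tau_{i+1}$ exists except with probability $e^{-(i+1)\ell}$. These failure probabilities sum to less than $\delta$.

On the remaining event, $f(y_{K-1})\le\epsilon$. Finally, $\|u_{K-1}\|\le3/(QK^3)$ and $\mu(\epsilon)\le\lambda/\epsilon\le K$. Lemma 1 gives $f(x_K)\le2\epsilon=14000\,Q\lambda/K$, which is the claimed bound. $\square$
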